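# Quantized Frank-Wolfe with a Near-Optimal Number of Rounds: Cubic Acceleration and Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

How many rounds does a projection-free method need if each of $M$ workers supplies one stochastic gradient and one linear minimization per round? For smooth convex objectives, Quantized Frank-Wolfe needs $O(\epsilon^{-3})$ rounds. The best parallel bound we know of is $\tilde O(\epsilon^{-1/2}+(M\epsilon)^{-1})$, and it requires exact gradients. We give a quantized method that uses
$$\tilde O\Big(\Big(\frac{Lw^2}{\epsilon}\Big)^{1/3}+\frac{LD^2}{M\epsilon}+\frac{\sigma^2D^2}{M\epsilon^2}\Big)$$
rounds whenever $\epsilon\le LD^6/w^4$. Here $L$ is the smoothness constant, $\sigma^2$ is the gradient variance, and $D$ and $w$ bound the diameter and the Gaussian width of the constraint set. In dimension $d$, each message has $\tilde O(d)$ bits. All three terms are necessary up to logarithmic factors, even without quantization.

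## 1 Introduction

Frank-Wolfe (FW) methods (Frank and Wolfe, 1956; Jaggi, 2013) solve
$$f^*=\min_{x\in\mathcal K}f(x),\qquad \mathcal K\subset\mathbb R^d,$$
while accessing $\mathcal K$ through a linear minimization oracle (LMO). Zhang et al. (2019) studied them with a master and $M$ workers. In one *round*, each worker draws a stochastic gradient, calls the LMO once, and exchanges quantized vectors with the master. Their Theorem 1 gives error $O(T^{-1/3})$ after $T$ rounds for smooth convex $f$, however large $M$ is.

Faster rates are known. Stochastic conditional gradient sliding (Lan and Zhou, 2016) attains the optimal statistical term when its minibatches are spread over the workers, but it makes order $1/\epsilon$ LMO calls in sequence. So do the compressed methods of Nazykov et al. (2024). The closest work to ours is that of Dubois-Taine et al. (2022), who give each worker a different perturbed linear problem. With exact gradients, they need $\tilde O(\epsilon^{-1/2}+(M\epsilon)^{-1})$ rounds.

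A separate line of work shows that $\tilde O(\epsilon^{-1/3})$ exact gradient queries suffice on the $\ell_1$ ball (Ouyang, 2026, for quadratics; Martínez-Rubio et al., 2026; Loginov et al., 2026). There the set is given explicitly, and the last method uses Steiner points of localization sets inside it. To our knowledge, this rate was not known for rounds of LMO calls on an otherwise unknown set, even with exact gradients and polynomially many workers.

**Our contributions:** We determine the round complexity up to logarithmic factors, for all $M$ and $\sigma$ and all sufficiently small $\epsilon$ (Table 1). We (i) reduce the exponent of the sequential term to $1/3$, (ii) keep linear speedup in both oracles, with bounded-variance noise and quantized messages, and (iii) prove a matching lower bound.

*Table 1: Rounds to reach accuracy $\epsilon$. Logarithms and constants that depend on $L$ and $\mathcal K$ are omitted.*

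| Method | Gradients | Rounds |
|---|---|---|
| Zhang et al. (2019) | stochastic, quantized | $\epsilon^{-3}$ |
| Lan and Zhou (2016) | stochastic | $\epsilon^{-1}+\sigma^2/(M\epsilon^2)$ |
| Nazykov et al. (2024) | exact, compressed | $\epsilon^{-1}$ |
| Dubois-Taine et al. (2022) | exact | $\epsilon^{-1/2}+1/(M\epsilon)$ |
| **Theorem 1** | stochastic, quantized | $\epsilon^{-1/3}+1/(M\epsilon)+\sigma^2/(M\epsilon^2)$ |
| **Theorem 2** (lower bound) | stochastic | $\epsilon^{-1/3}+1/(M\epsilon)+\sigma^2/(M\epsilon^2)$ |

Our setting differs from that of Zhang et al. (2019) in three ways. We query gradients at perturbed points, so $f$ must be convex and smooth on $\mathbb R^d$, as in Dubois-Taine et al. (2022). We assume that the problem parameters and a small ball inside $\mathcal K$ are known. Finally, each worker receives its own message, and messages are longer by a logarithmic factor.

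Several ingredients are borrowed:

- Gaussian smoothing of functions and of LMOs (Duchi et al., 2012; Abernethy et al., 2014).
- Reuse of one Gaussian batch throughout a small ball (Bubeck et al., 2019; Carmon et al., 2023).
- A search for the length of an implicit step (Monteiro and Svaiter, 2013).
- Stochastic descent-ascent (Nemirovski et al., 2009).
- The AdaGrad metric (Duchi et al., 2011).

The new ingredient is an exchange of noise between the two oracles. Along directions in which the iterates move, we add noise to the gradient queries and remove noise from the LMO queries. Removing noise lowers a potential function by enough to pay for every shortened step.

## 2 Quantization Schemes

Except in the assumptions, the theorems with their discussion, and Appendix E, we rescale so that $L=D=1$. We also translate $\mathcal K$ so that it contains the ball $B(0,r_0)$.

For $\gamma>0$, let $\Phi_\gamma(z)$ round each coordinate of $z$ to an adjacent multiple of $\gamma/\sqrt d$, at random and without bias, as in Alistarh et al. (2017). We quantize the two oracles as follows.

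- **Gradient call at $z$.** The master sends $\Phi_\gamma(z)$. The worker draws a stochastic gradient $g$ at that point and returns $\Phi_\gamma(g)$.
- **LMO call at $y$.** The master sends $y'=\Phi_\gamma(y)$. The worker finds $s\in\arg\min_{v\in\mathcal K}\langle y',v\rangle$, sets $\gamma'=\gamma/(1+\|y'\|)$, and returns $\hat s=\Phi_{\gamma'r_0}((1-\gamma')s)$.

**Lemma 1.** *We have $\|\Phi_\gamma(z)-z\|\le\gamma$, and $\Phi_\gamma(z)$ can be encoded in $O(d\log(2+\|z\|/\gamma))$ bits. For $\gamma\le1$, an LMO call at $y$ returns $\hat s\in\mathcal K$ with $\langle y,\hat s\rangle\le\min_{v\in\mathcal K}\langle y,v\rangle+2\gamma$.*

## 3 Stochastic Optimization

**Assumption 1.** $\mathcal K$ is compact and convex, has diameter at most $D$, and contains a known ball $B(x_0,r_0)$. Its Gaussian width $\mathbb E\max_{s\in\mathcal K}\langle\xi,s\rangle$, with $\xi\sim\mathcal N(0,I)$, is at most $w$, where $w\ge D$.

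A lower-dimensional set is treated inside its affine hull.

**Assumption 2.** $f$ is convex and $L$-smooth on $\mathbb R^d$, and $\|\nabla f(x_0)\|\le G$.

**Assumption 3.** Given the query points, stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

**Parameters.** Let $P=2+d+w+G+\sigma+1/r_0+1/\epsilon$. Set $\Lambda=\lceil C_0\log P\rceil$ for a large absolute constant $C_0$, and $\gamma=e^{-\Lambda}$. The method runs in epochs, each of which halves a bound $\alpha$ on the error. An epoch uses
$$N=2+\lfloor\Lambda^4(w^2/\alpha)^{1/3}\rfloor,\qquad \theta=\frac1N,\qquad \beta=\frac\alpha\Lambda,\qquad \tau=\theta\beta,\qquad \bar\sigma^2=\sigma^2+\alpha,$$
$$r=\frac{\sqrt\tau}{\Lambda\theta},\qquad R=\frac{\Lambda\tau}{r},\qquad \rho=\Lambda^3R,\qquad \kappa=\Big(N+\frac\theta\beta\Big)^{-1},\qquad n=\Big\lceil\frac{\Lambda^8\bar\sigma^2}{\alpha\kappa}\Big\rceil .$$

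**State and samples.** The master keeps an iterate $x\in\mathcal K$, a gradient average $u$, an anchor $c$ that absorbs gradient noise, and positive definite matrices $V$ and $\Sigma$. Write
$$Q=r^{-2}V^{-1/2},\qquad \Xi=\tau(V^{1/2}-I),\qquad \|z\|_Q^2=z^\top Qz.$$

A *gradient sample at $z$* is a gradient call at $z+\xi$, with $\xi\sim\mathcal N(0,\Xi)$. An *atom at $y$* is an LMO call at $y+\xi$, with $\xi\sim\mathcal N(0,\Sigma)$.

To *clip* gradient samples with base point $z_0$, first draw $8\Lambda+1$ extra gradient samples at $z_0$. Choose the one that is the center of the smallest ball containing a majority of them (cf. Hsu and Sabato, 2016). Later samples are projected onto the ball of radius $\bar\sigma\sqrt n$ around it.

Each iteration approximates an implicit FW step
$$(x,u)\leftarrow(1-\eta)(x,u)+\eta(v,g),$$
where $g$ is a gradient at the new $x$ and $v$ is an average atom at the new $u$. Algorithm 1 searches for this step near predictions $p$ and $q$ of $v$ and $g$.

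**Algorithm 1: Trial($\eta$)**

1. Set $\mu=\eta\kappa/(\Lambda^2\tau)$, $W=Q+\mu I$, $y_1=(1-\eta)u+\eta q$, and
$$v_1=\arg\min_{v\in\mathbb R^d}\ \|v-p\|_Q^2+\mu\|v-c\|^2 .$$
2. For $j=1,\dots,n$:
   - Set $x_j=(1-\eta)x+\eta v_j$.
   - Take a gradient sample $\hat g_j$ at $x_j-\eta V^{-1/2}(v_j-v_1)$, clipped with base point $x_1$. Take an atom $\hat s_j$ at $y_j$.
   - Update
$$v_{j+1}=v_j-\frac{W^{-1}}{n\tau}\big[(1-\eta)u+\eta\hat g_j+\eta\kappa(v_j-c)-y_j\big],\qquad y_{j+1}=y_j-\frac{R^2}{n\tau}(v_j-\hat s_j).$$
   - If $\|v_{j+1}-v_1\|_W^2+\|y_{j+1}-y_1\|^2/R^2>1$, stop and **fail**.
3. **Pass.**

**Algorithm 2: Noise-Exchange Frank-Wolfe, started at $x\in\mathcal K$**

Set $u=c=0$, $V=I$ and $\Sigma=2\rho^2I$. Repeat steps 1–5 for $16N$ iterations.

1. Let $p$ be the average of $n$ atoms at $u$. Let $q$ be the average of $n$ gradient samples at $x$, clipped with base point $x$.
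2. Run Trial(0) and Trial($\theta$). Accept the latter if it passes. Otherwise bisect $[0,\theta]$ for $2\Lambda$ steps, keeping a passed trial at the lower endpoint and a failed trial at the upper endpoint. Accept the final lower trial.
3. For the accepted trial, let $\bar v,\hat g,\hat s$ be the averages of $v_j,\hat g_j,\hat s_j$ over $j\le n$. Redraw its $n$ gradient samples and $n$ atoms at the same points, without clipping, and call the new averages $g'$ and $s'$.
4. Set
$$d_1=v_{n+1}-v_1,\qquad d_2=\frac{\hat s-p}{\max\{1,\|\hat s-p\|_Q\}},\qquad e_1=\tau Qd_1,\qquad e_2=\Lambda^2\tau Qd_2,$$
$$\tilde g=\hat g+\kappa(\bar v-c)+\kappa d_1/\Lambda^2 .$$
5. With $\Pi(z)=z/\max\{1,\|z\|\}$, update
$$x\leftarrow x+\tfrac\eta2(s'-x),\qquad u\leftarrow u+\tfrac\eta2(\tilde g-u),\qquad c\leftarrow\Pi\big(c+\tfrac{\eta}{2\beta}(\tilde g-g')\big),$$
$$V\leftarrow V+r^{-2}(d_1d_1^\top+d_2d_2^\top),\qquad \Sigma\leftarrow\Sigma-\Lambda^2(e_1e_1^\top+e_2e_2^\top).$$

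Output the value of $x$ at the start of a uniformly random iteration.

The full method starts at $0$. It runs epochs with $\alpha=2^i\epsilon$, for $i$ decreasing from $\lceil\log_2((G+1)/\epsilon)\rceil$ to $0$. An epoch runs Algorithm 2 independently $3\Lambda$ times and keeps the output with the smallest estimated objective value (Appendix D). If Trial(0) fails, or a vector to be encoded has norm above $e^\Lambda$, the method halts and returns $0$.

A trial is sequential as written, but its oracle calls can all be made in advance.

**Lemma 2.** *A trial can be simulated from one nonadaptive batch of $O(\Lambda n)$ oracle calls, up to total variation distance $2ne^{-\Lambda}$.*

**Theorem 1 (Convex).** *Let Assumptions 1–3 hold, let $0<\epsilon\le LD^2$, and put $N_\epsilon=(Lw^2/\epsilon)^{1/3}$. The method returns $\hat x\in\mathcal K$ with $\mathbb Ef(\hat x)-f^*\le\epsilon$. Each message has $O(d\Lambda)$ bits, and the number of rounds is at most*
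$$\Lambda^{O(1)}\Big[N_\epsilon+\frac1M\Big(1+\frac{\sigma^2}{L\epsilon}\Big)\Big(\frac{LD^2}{\epsilon}+N_\epsilon^2\Big)\Big].$$
*If $\epsilon\le LD^6/w^4$, then $N_\epsilon^2\le LD^2/\epsilon$, and the bound is*
$$\tilde O\Big(\Big(\frac{Lw^2}{\epsilon}\Big)^{1/3}+\frac{LD^2}{M\epsilon}+\frac{\sigma^2D^2}{M\epsilon^2}\Big).\tag{1}$$

One can always take $w=D\sqrt d$. A polytope with $J$ vertices admits $w=D\sqrt{2\log J}$. So on any polytope with polynomially many vertices, which need not be known, (1) holds for every $\epsilon\le LD^2$. The error after $T$ rounds is then
$$\tilde O\Big(\frac{LD^2}{T^3}+\frac{LD^2}{MT}+\frac{\sigma D}{\sqrt{MT}}\Big).$$

The master makes no oracle calls. It performs polynomial-time linear algebra, which is not counted in the rounds.

## 4 Lower Bound

We consider randomized algorithms whose output lies in the convex hull of the known ball and the LMO answers. Our method is of this kind. So is every algorithm that is always feasible, because that hull could be the whole constraint set. Communication is unrestricted.

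**Theorem 2.** *Let $w\ge D$ and $\lambda=\log(2MT)$. For every such algorithm with $M$ workers and $T$ rounds, some instance satisfying Assumptions 1–3 has*
$$\mathbb Ef(\hat x)-f^*=\Omega\Big(\min\Big\{\frac{LD^2}{T},\frac{Lw^2}{\lambda T^3}\Big\}+\frac{LD^2}{\lambda MT}+\frac{\sigma D}{\sqrt{MT}}\Big).$$
*In this instance, $d$, $D/r_0$ and $G/(LD)$ are polynomial in $MT$.*

If $\epsilon\le LD^6/w^4$, then $N_\epsilon\le LD^2/\epsilon$. Hence every term of (1) is necessary up to logarithmic factors.

## 5 Conclusion

For $\epsilon\le LD^6/w^4$, the bound (1) is the round complexity of distributed projection-free smooth convex optimization, up to logarithms. For larger $\epsilon$, Theorem 1 carries an extra $N_\epsilon^2$ in its work term, which we do not claim is necessary. Our optimality statement concerns rounds, over sets of a given diameter and width. It does not cover total communication or sets of a fixed dimension.

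## Appendix A. Bounding the Two Perturbations

Below, $C$ and $O(\cdot)$ denote absolute constants that do not depend on $C_0$. A quantity is *polynomial* if it is at most $(P\Lambda)^C$. For large $C_0$, such a quantity times $e^{-\Lambda}$ is at most $e^{-\Lambda/2}$. The parameters satisfy
$$\theta^2r^2=\frac{\tau}{\Lambda^2},\quad R=\Lambda^2\theta\sqrt\tau,\quad \kappa\le\min\Big\{\theta,\frac\beta\theta\Big\},\quad \rho w\le\beta,\quad n\ge\max\Big\{\frac{\Lambda^6}{r^2},\ \Lambda^8N\Big\}.\tag{2}$$

Define the smoothed functions
$$F(z)=\mathbb E_{\xi\sim\mathcal N(0,\Xi)}f(z+\xi),\qquad h_\Sigma(y)=\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}\max_{s\in\mathcal K}\langle-y-\xi,s\rangle,$$
and write $h=h_\Sigma$. Both are convex, $F$ is $1$-smooth, and $h$ is $1$-Lipschitz. By Jensen's inequality, both are nondecreasing in their covariance matrices.

The first lemma shows that the LMO noise never runs out. It rests on an operator bound for AdaGrad; bounds of a similar kind appear in Xie et al. (2025).

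**Lemma 3.** *In each iteration, $V^{1/2}$ increases in the semidefinite order, and its trace grows by at most $1$. At all times,*
$$r^2I\preceq Q^{-1}\preceq17Nr^2I,\qquad \operatorname{tr}\Xi\le16\beta,\qquad \rho^2I\preceq\Sigma\preceq2\rho^2I .$$

*Proof.* We have $\|d_1\|_Q\le1$ because the accepted trial passed, and $\|d_2\|_Q\le1$ by definition. The square root is operator monotone. By concavity of $\operatorname{tr}V^{1/2}$, its increment is at most $\frac12(\|d_1\|_Q^2+\|d_2\|_Q^2)\le1$. This proves the claims on $Q$ and $\Xi$, and gives $\|V^{1/2}\|\le B:=17N$.

Fix $i\in\{1,2\}$. Let $V_t$ and $a_t$ be the values of $V$ and $d_i/r$ in iteration $t$. For $s\ge0$ we have $a_t^\top(V_t+s^2I)^{-1}a_t\le a_t^\top V_t^{-1/2}a_t\le1$. Also $V_{t+1}\succeq V_t+a_ta_t^\top$. For every unit vector $z$, the Sherman–Morrison formula and telescoping give
$$\sum_t\langle z,(V_t+s^2I)^{-1}a_t\rangle^2\le\frac2{1+s^2}-\frac2{B^2+s^2}\le2\min\Big\{\frac1{1+s^2},\frac{B^2}{s^4}\Big\}.$$
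Since $V^{-1/2}=\frac2\pi\int_0^\infty(V+s^2I)^{-1}ds$, Minkowski's inequality yields
$$\Big(\sum_t\langle z,V_t^{-1/2}a_t\rangle^2\Big)^{1/2}\le1+\log(2B+1)\le\frac\Lambda2 .$$
The total subtracted from $\Sigma$ is therefore at most $\Lambda^2(1+\Lambda^4)(\tau/r)^2(\Lambda^2/4)I\preceq\rho^2I$. ∎

The next lemma shows that removing noise along a direction pays for a shift along it.

**Lemma 4.** *Let $0\preceq\Sigma^+\preceq\Sigma-\Lambda^2aa^\top$, and let $\ell\le h_\Sigma$ be affine. For every $y$,*
$$h_{\Sigma^+}(y\pm a)\le\ell(y\pm a)+2(h_\Sigma-\ell)(y)+\|a\|e^{-\Lambda}.$$

*Proof.* By symmetry, consider $+a$. Let $\phi(t)=h_{\Sigma-\Lambda^2aa^\top}(y+ta)$ and $Z\sim\mathcal N(0,1)$. Then $h_{\Sigma^+}(y+a)\le\phi(1)$ and $h_\Sigma(y+ta)=\mathbb E\phi(t+\Lambda Z)$. We claim that
$$\phi(1)+\mathbb E\phi(-1+\Lambda Z)\le2\,\mathbb E\phi(\Lambda Z)+\|a\|e^{-\Lambda}.$$

Adding an affine function to $\phi$ does not affect this claim. The slopes of $\phi$ differ by at most $\|a\|$, since $\mathcal K$ has diameter at most $1$. After subtracting a tangent at $1$, we may thus assume $0\le\phi(t)\le\|a\||t-1|$.

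At the point $-1+\Lambda Z$, the density ratio of $\mathcal N(-1,\Lambda^2)$ to $\mathcal N(0,\Lambda^2)$ is $\exp(-Z/\Lambda+1/(2\Lambda^2))$. This is at most $2$ when $Z\ge-\Lambda/2$. The remaining event contributes at most
$$\|a\|\,\mathbb E\big[(2+\Lambda|Z|)\mathbf 1_{Z<-\Lambda/2}\big]\le\|a\|e^{-\Lambda}.$$
This proves the claim. To finish, use $h_\Sigma(y-a)\ge\ell(y-a)=2\ell(y)-\ell(y+a)$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Each coordinate moves by at most $\gamma/\sqrt d$. An integer $k$ has a prefix code of length $O(\log(2+|k|))$. The $d$ integers describing $\Phi_\gamma(z)$ have average magnitude at most $1+\|z\|/\gamma$, so Jensen's inequality gives the length bound.

Next, $\hat s=(1-\gamma')s+\gamma'b$ for some $b\in B(0,r_0)$. Hence $\hat s\in\mathcal K$ and $\langle y',\hat s-s\rangle\le\gamma$. For every $v\in\mathcal K$,
$$\langle y,\hat s-v\rangle\le\langle y',\hat s-v\rangle+\gamma\le2\gamma.\qquad∎$$

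*Proof of Lemma 2.* While the trial runs, $v_j-v_1=rV^{1/4}z$ for some $\|z\|\le1$. The gradient sample is therefore requested at
$$x_1+\eta(I-V^{-1/2})(v_j-v_1)=x_1+\Xi^{1/2}b,\qquad b=\frac{\eta r}{\sqrt\tau}(V^{1/2}-I)^{1/2}V^{-1/4}z,$$
and $\|b\|\le1/\Lambda$. By Lemma 3, we also have $y_j=y_1+\Sigma^{1/2}b$ for some $b$ with $\|b\|\le R/\rho\le1/\Lambda$. In either case we need the oracle's answer at $x_1+\Xi^{1/2}\xi$ or $y_1+\Sigma^{1/2}\xi$, with $\xi\sim\mathcal N(b,I)$.

For each of the $2n$ possible requests, make $2\Lambda$ calls in advance with independent $\xi\sim\mathcal N(0,I)$. Let $\varphi_b$ be the density of $\mathcal N(b,I)$. Once $b$ is known, accept each call with probability $\min\{1,\varphi_b(\xi)/(2\varphi_0(\xi))\}$. Return the first accepted answer, or the last answer if none is accepted.

An accepted $\xi$ has density proportional to $\min\{2\varphi_0,\varphi_b\}$. This function is at most $\varphi_b$, and a Gaussian tail bound shows that its mass is at least $1-e^{-\Lambda^2/8}$. The total variation error per request is thus at most $e^{-\Lambda^2/8}+0.51^{2\Lambda}\le e^{-\Lambda}$. The samples that define the clipping center belong to the same batch. ∎

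## Appendix C. Analysis of a Trial

We analyze exact sampling here and account for Lemma 2 in Appendix D.

**Means.** Let $g_j$ be the conditional mean of the $j$-th gradient sample before clipping, and let $s_j$ be that of $\hat s_j$. With $\delta=\tau/\Lambda$,
$$F\ge F(x_j)+\langle g_j,\cdot-x_j\rangle-\delta,\qquad h\ge h(y_j)-\langle s_j,\cdot-y_j\rangle-\delta,\qquad \|g_j-\nabla F(x_j)\|\le2\theta r.\tag{3}$$
The inequality for $h$ follows from Lemma 1 by averaging over $\xi$. For the other two, the gradient is drawn at a point $z'$ within $\theta r+\gamma\le2\theta r$ of $z=x_j+\xi$. Convexity and smoothness give
$$f\ge f(z)+\langle\nabla f(z'),\cdot-z\rangle-\tfrac12\|z-z'\|^2,$$
and we average again.

**Fluctuations.** By Lemma 3, $\|x_j-x_1\|\le\theta r\sqrt{17N}\le\sqrt\alpha$ and $\operatorname{tr}\Xi\le\alpha$. So each unclipped sample has mean squared distance $O(\bar\sigma^2)$ from $\nabla f(x_1)$.

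By Markov's and Hoeffding's inequalities, with probability at least $1-e^{-\Lambda}$ a majority of the extra samples lie within $C\bar\sigma$ of $\nabla f(x_1)$. Two majorities intersect, so the clipping center is then within $3C\bar\sigma$ of that point. Clipping consequently introduces bias $O(\bar\sigma/\sqrt n)$.

Let $\varepsilon_j$ denote either $(\hat g_j-g_j)/\bar\sigma$ or $\hat s_j-s_j$. It has conditional mean $O(n^{-1/2})$, conditional second moment $O(1)$, and norm $O(\sqrt n)$.

We use the following inequality (Pinelis, 1994). If martingale differences $X_j$ in a Hilbert space satisfy $\|X_j\|\le b$ and $\sum_j\mathbb E[\|X_j\|^2\mid\text{past}]\le b^2$, then
$$\Pr\Big(\max_J\Big\|\sum_{j\le J}X_j\Big\|\ge tb\Big)\le2\exp\Big(-\frac{t^2}{2+2t/3}\Big).$$
Let $\omega_j$ be a predictable sequence in the unit ball. Apply the inequality to the centered versions of $\varepsilon_j$ and $\langle\varepsilon_j,\omega_j\rangle$ with $b=C\sqrt n$, and of $\|\varepsilon_j\|^2$ with $b=Cn$. With probability $1-Ce^{-\Lambda}$, for all $J$ up to the end of the trial,
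$$\Big\|\sum_{j\le J}\varepsilon_j\Big\|+\Big|\sum_{j\le J}\langle\varepsilon_j,\omega_j\rangle\Big|\le C\Lambda\sqrt n,\qquad \sum_{j\le J}\|\varepsilon_j\|^2\le C\Lambda n.\tag{4}$$

The same argument applies to step 1 of Algorithm 2. Let $p^\circ$ be the mean of an atom at $u$. For a passed trial, let bars denote averages over $j\le n$. Then
$$\|p-p^\circ\|+\|\hat s-\bar s\|\le\frac{Cr}{\Lambda^2},\qquad \|\hat g-\bar g\|^2\le C\kappa\beta,\qquad \|q-\nabla F(x)\|^2\le C\tau.\tag{5}$$

**Normalized coordinates.** Put $\zeta=(W^{1/2}(v-v_1),(y-y_1)/R)$ and
$$A_\eta(\zeta,g,s)=\frac1\tau\Big(W^{-1/2}\big[(1-\eta)u+\eta g+\eta\kappa(v-c)-y\big],\ R(v-s)\Big).$$
Write $A_j=A_\eta(\zeta_j,g_j,s_j)$ and $\hat A_j=A_\eta(\zeta_j,\hat g_j,\hat s_j)$. A trial is the iteration $\zeta_{j+1}=\zeta_j-\hat A_j/n$ from $\zeta_1=0$. It fails when it leaves the unit ball.

From $W\succeq Q$ and $W\succeq\mu I$ we get
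$$\frac{\eta^2\bar\sigma^2}{\tau^2}\|W^{-1}\|\le\frac{\Lambda^3\bar\sigma^2}{\alpha\kappa},\qquad \frac{R^2}{\tau^2}=\frac{\Lambda^2}{r^2},\qquad \frac{R^2}{\tau^2}\|W^{-1}\|\le17\Lambda^2N,\qquad \Big(\frac{\eta\kappa}\tau\|W^{-1}\|\Big)^2\le\Lambda^4.\tag{6}$$
All four quantities are at most $n/\Lambda^4$. Apply (4), with $\omega_j$ the appropriate linear image of $\zeta_j$. The errors $E_j=\hat A_j-A_j$ then satisfy
$$\frac1n\Big\|\sum_{j\le J}E_j\Big\|+\frac1n\Big|\sum_{j\le J}\langle E_j,\zeta_j\rangle\Big|+\frac1{n^2}\sum_{j\le J}\|E_j\|^2\le\frac C\Lambda.\tag{7}$$

Call an iteration *good* if (5) and (7) hold wherever they apply, in it and in all earlier iterations. This is decided before $g'$ and $s'$ are drawn. We have $\|v_1\|\le3$, and $u$ is a convex combination of $0$ and earlier values of $\tilde g$. Hence $u,q,v_j,y_j,g_j$ have polynomial norms in a good iteration.

**Lemma 5.** *In a good iteration, Trial(0) passes, and the accepted trial has the following properties.*

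*(a) There are affine functions $\ell_F\le F$ and $\ell_h\le h$, with slopes $\bar g$ and $-\bar s$, such that $(F-\ell_F)(\bar x)+(h-\ell_h)(\bar y)\le C\tau$.*

*(b) If $\eta<\theta$, then $\|\bar\zeta\|>1/10$.*

*Proof.* Call $(\zeta,g,s)$ *admissible* for $\eta$ if $\|\zeta\|\le1$, $s\in\mathcal K$, and (3) holds at the corresponding points with $2\delta$ and $3\theta r$ in place of $\delta$ and $2\theta r$. The values $A,A'$ of $A_\eta$ at two admissible triples satisfy
$$\langle A-A',\zeta-\zeta'\rangle\ge-8/\Lambda,\qquad \|A-A'\|\le C\sqrt n/\Lambda^2.\tag{8}$$
For the first bound, the bilinear terms in $v$ and $y$ cancel, and we apply (3). The second follows from (6), $\|g-g'\|\le C\bar\sigma$ and $\|s-s'\|\le1$.

Suppose that a trial satisfies
$$\|A_j\|\le C\sqrt n/\Lambda^2\quad\text{for all }j.\tag{9}$$
Expanding squares and using (7), we get, for every $J$ and every $\|\zeta^\circ\|\le1$,
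$$\|\zeta_{J+1}-\zeta^\circ\|^2=\|\zeta^\circ\|^2-\frac2n\sum_{j\le J}\langle A_j,\zeta_j-\zeta^\circ\rangle+O(1/\Lambda).\tag{10}$$
Every passed trial satisfies (9), by (8) and the identity $\bar A=-\zeta_{n+1}+O(1/\Lambda)$.

*A criterion for passing.* Suppose that (9) holds, and that some $\|\zeta^\circ\|\le1/10$ satisfies
$$\langle A_j,\zeta^\circ-\zeta_j\rangle\le\tfrac12\|\zeta_j\|^2+C/\Lambda\quad\text{for all }j.\tag{11}$$
Then (10) gives
$$\|\zeta_{J+1}\|^2\le4\|\zeta^\circ\|^2+\frac C\Lambda+\frac2n\sum_{j\le J}\|\zeta_j\|^2 .$$
By Gronwall's inequality, $\|\zeta_{J+1}\|^2\le e^2(0.04+C/\Lambda)<1$. The trial therefore passes.

For $\eta=0$ we have $A_1=(0,R(p-p^\circ)/\tau)$, so $\|A_1\|\le C/\Lambda$ by (5). Now (8) gives (9) and (11) with $\zeta^\circ=0$. Thus Trial(0) passes.

*Part (a).* Let $\ell_F$ and $\ell_h$ be the averages of the minorants in (3). By Jensen's inequality, the sum of the two gaps is at most
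$$2\delta+\frac1n\sum_j\big[\eta\langle g_j,v_j-\bar v\rangle-\langle s_j,y_j-\bar y\rangle\big]\le2\delta+\frac\tau n\sum_j\langle A_j,\zeta_j-\bar\zeta\rangle .$$
In this inequality the bilinear terms cancel, and the term containing $\kappa$ is nonnegative. Apply (10) with $\zeta^\circ=\bar\zeta$.

*Part (b).* The bisection ended with a failed trial at some $\eta'$ with $|\eta'-\eta|\le e^{-\Lambda}$. For fixed $(\zeta,g,s)$, the corresponding points $(1-\eta)x+\eta v$ and $y$, and the vector $A_\eta$, have polynomial Lipschitz constants in $\eta$. Moreover, $F$ has polynomially bounded gradients at those points, and $h$ is $1$-Lipschitz.

It follows that each triple of the failed trial is admissible for $\eta$, and that its value $A'$ differs from its value under $A_\eta$ by at most $1/\Lambda$. By (8), the failed trial satisfies (9).

Let $\zeta'$ be the point of such a triple. Use (8), and then (10) for the accepted trial with $\zeta^\circ=\zeta'$:
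$$\langle A',\bar\zeta-\zeta'\rangle\le\frac1n\sum_j\langle A_j,\zeta_j-\zeta'\rangle+\frac C\Lambda\le\frac12\|\zeta'\|^2+\frac C\Lambda .$$
This is (11) for the failed trial, with $\zeta^\circ=\bar\zeta$. If $\|\bar\zeta\|\le1/10$, that trial would have passed. ∎

## Appendix D. Proof of Theorem 1

Fix a minimizer $x^*$ of $f$ on $\mathcal K$, and define
$$\Gamma(x,u)=F(x)-f^*+h(u)+\langle u,x^*\rangle,\qquad \Psi=\Gamma(x,u)+\frac\beta2\|c-x^*\|^2 .$$
Since $h(u)\ge-\langle u,x^*\rangle$, we have $\Gamma(x,u)\ge f(x)-f^*\ge0$ for $x\in\mathcal K$. By Lemma 3 and (2),
$$\Gamma(x^*,0)\le\tfrac12\operatorname{tr}\Xi+\sqrt2\rho w\le10\beta.\tag{12}$$
A superscript $+$ marks a variable or function after an iteration. We write $\Gamma$ for $\Gamma(x,u)$, and $\mathbb E'$ for expectation over $g'$ and $s'$ only.

**Lemma 6.** *In a good iteration, $\mathbb E'\Psi^+\le\Psi-\frac\theta2\min\{\Gamma,\alpha\}+C\tau$.*

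*Proof.* Put $x^\sharp=(1-\eta)x+\eta s'$ and $u^\sharp=(1-\eta)u+\eta\tilde g$. Then $(x^+,u^+)$ is the midpoint of $(x,u)$ and $(x^\sharp,u^\sharp)$. Summing the updates of the accepted trial gives
$$u^\sharp=\bar y-e_1,\qquad \|\hat s-\bar v\|=\frac\tau{R^2}\|y_{n+1}-y_1\|\le\frac r\Lambda.\tag{13}$$
Take $\ell_F,\ell_h$ from Lemma 5, and put $D_F=(F-\ell_F)(x)$ and $D_h=(h-\ell_h)(u)$. By Lemma 3 and smoothness, $F^+\le F+\tau/2$.

*Step 1: the full step.* The function $\phi=F-\ell_F$ is nonnegative and $1$-smooth on $\mathbb R^d$, so $\|\nabla\phi\|^2\le2\phi$. Hence
$$D_F\ge\tfrac12\|\nabla F(x)-\bar g\|^2,\qquad \phi(x^\sharp)\le2\phi(\bar x)+\|x^\sharp-\bar x\|^2 .$$
By (2), (5) and (13), $\mathbb E'\|x^\sharp-\bar x\|^2\le\theta^2(\|\bar s-\bar v\|^2+1/n)\le C\tau$. Lemma 4, applied at $\bar y$ with $a=e_1$, gives $h^+(u^\sharp)\le\ell_h(u^\sharp)+C\tau$.

Consider the affine minorant $\ell(z,y)=\ell_F(z)-f^*+\ell_h(y)+\langle y,x^*\rangle$ of $\Gamma(\cdot,\cdot)$. With $m=\tilde g-\bar g$, it satisfies
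$$\ell(\bar s,\tilde g)=\ell(x^*,0)+\langle m,x^*-\bar s\rangle .$$
Using $\mathbb E's'=\bar s$, (12) and $\eta\beta\le\tau$, we obtain
$$\mathbb E'\Gamma^+(x^\sharp,u^\sharp)\le(1-\eta)(\Gamma-D_F-D_h)+\eta\langle m,x^*-\bar s\rangle+C\tau.\tag{14}$$

*Step 2: the old point.* Apply Lemma 4 at $u$ with $a=e_2$, first to $\ell_h$ and then to the minorant $h(u)-\langle p^\circ,\cdot-u\rangle-\delta$. This gives
$$h^+(u+e_2)\le h(u)+D_h-\langle\bar s,e_2\rangle+\tau,\qquad h^+(u-e_2)\le h(u)+\langle p^\circ,e_2\rangle+C\tau .$$
By (5) and $\|Qd_2\|\le1/r$, we have $\langle\bar s-p^\circ,e_2\rangle\ge\Lambda^2\tau\|d_2\|_Q^2-C\tau$. Convexity of $h^+$ yields
$$\Gamma^+(x,u)\le\Gamma+\tfrac12D_h-\tfrac12\Lambda^2\tau\|d_2\|_Q^2+C\tau.\tag{15}$$

*Step 3: the anchor.* Write $m=\kappa(\bar s-c)+m_0$, where
$$m_0=(\hat g-\bar g)+\kappa(\bar v-\bar s)+\kappa d_1/\Lambda^2 .$$
By (5), (13) and $\mu\|d_1\|^2\le1$,
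$$\eta\|m_0\|^2\le C\kappa\tau.\tag{16}$$
The vector $g'$ has mean $\bar g$ and variance at most $C\bar\sigma^2/n\le C\kappa\beta$. The map $\Pi$ does not increase distances to $x^*$, and $\eta/\beta\le1/\kappa$. Therefore
$$\begin{aligned}&\frac\beta2\mathbb E'\|c^+-x^*\|^2-\frac\beta2\|c-x^*\|^2+\frac\eta2\langle m,x^*-\bar s\rangle\\&\qquad\le\frac\eta2\langle m,c-\bar s\rangle+\frac\eta{8\kappa}\|m\|^2+C\tau\le-\frac{\eta\kappa}8\|\bar s-c\|^2+C\tau,\end{aligned}\tag{17}$$
where the last step uses Young's inequality and (16).

Average (14) and (15), and add (17). Since $\Gamma^+$ is convex and $\eta\le1/2$,
$$\mathbb E'\Psi^+\le\Psi-\frac\eta2\Gamma-\frac\Delta8+C\tau,$$
where
$$\Delta=\|\nabla F(x)-\bar g\|^2+\eta\kappa\|\bar s-c\|^2+\Lambda^2\tau\|d_2\|_Q^2 .$$
This proves the lemma if $\eta=\theta$, or if $\Delta\ge4\theta\alpha=4\Lambda\tau$.

*Step 4: one of these two cases holds.* Suppose that $\Delta<4\Lambda\tau$. Then $\|\hat s-p\|_Q^2\le4/\Lambda$. By the definition of $v_1$, together with (5) and (13),
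$$\|\bar v-v_1\|_W^2\le\|\bar v-p\|_Q^2+\mu\|\bar v-c\|^2\le C/\Lambda .$$
Also, by (13),
$$\bar y-y_1=\eta m+\eta(\bar g-q)+e_1 .$$
By (16), $\eta^2\|m\|^2\le C\eta\kappa\Lambda\tau\le C\theta^2\Lambda\tau$. By (5), $\eta^2\|\bar g-q\|^2\le C\theta^2\Lambda\tau$. Finally, $\|e_1\|\le\tau/r=R/\Lambda$. Since $R=\Lambda^2\theta\sqrt\tau$, we get $\|\bar y-y_1\|\le CR/\Lambda$.

Thus $\|\bar\zeta\|\le1/10$, and Lemma 5(b) forces $\eta=\theta$. ∎

**One run.** Suppose that Algorithm 2 starts with error at most $\alpha$. Then initially $\Psi\le\alpha+C\beta$. Set $\Psi$ to zero from the first iteration that is not good, and sum Lemma 6 over the $16N$ iterations. For the uniformly random output iteration $t$,
$$8\,\mathbb E\big[\min\{\Gamma_t,\alpha\}\mathbf 1_{t\text{ is good}}\big]\le\alpha+C\beta\le\tfrac43\alpha .$$
By Markov's inequality, $\Pr(t\text{ is good and }\Gamma_t>\alpha/3)\le1/2$. All iterations are good with probability at least $0.9$. So the output has error at most $\alpha/3$ with probability at least $0.4$. Among $3\Lambda$ independent runs, one succeeds except with probability $e^{-\Lambda}$.

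**Selection.** For each candidate $x$, estimate
$$f(x)-f(0)=\int_0^1\langle\nabla f(tx),x\rangle\,dt$$
by a Riemann sum of $n'=\lceil C(1+1/\alpha+\sigma^2/\alpha^2)\rceil$ gradient calls. The bias is at most $1/n'+\gamma$, and the variance is at most $(\sigma^2+C\gamma^2)/n'$. By Chebyshev's inequality, the error is at most $\alpha/12$ with probability at least $3/4$.

The median of $8\Lambda+1$ such estimates has this accuracy except with probability $e^{-\Lambda}$. The candidate with the smallest median then has error at most $\alpha/3+\alpha/6=\alpha/2$.

**All epochs.** The initial error is at most $G$, and there are at most $\Lambda$ epochs. The final error is at most $\epsilon/2$ unless one of the following occurs:

- a coupling from Lemma 2 fails;
- an iteration is not good;
- all runs of an epoch fail, or a median is inaccurate;
- a vector to be encoded has norm above $e^\Lambda$.

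Before the first such event, every vector to be encoded has a polynomial second moment. Markov's inequality and a union bound over polynomially many events give total failure probability at most $e^{-\Lambda/2}$. The output always lies in $\mathcal K$, where the error is at most $G+1$. Hence the expected error is at most $\epsilon$. By Lemma 1 and the norm cap, every message has $O(d\Lambda)$ bits.

**Rounds.** By Lemma 2, an epoch uses $O(\Lambda^2N)$ nonadaptive batches. Together they contain $O(\Lambda^3Nn+\Lambda^2n')$ calls, and
$$Nn\le2\Lambda^9(1+\sigma^2/\alpha)(N^2+1/\alpha).$$
A batch of $k$ calls takes at most $1+k/M$ rounds. Every epoch has $\alpha\ge\epsilon$ and $N\le3\Lambda^4N_\epsilon$. Summing over the epochs and restoring $L$ and $D$ gives the stated bound. ∎

## Appendix E. Proof of Theorem 2

It suffices to prove each of the three terms separately. For the first two, we combine the sparsity argument of Jaggi (2013) and Lan (2013) with the chain of Nemirovski (1994) and the wall idea of Bubeck et al. (2019).

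**Construction.** Fix integers $S,k\ge1$. Write points as $(t,z)$, where $t\in\mathbb R$ and $z$ has $4S$ blocks $z_i\in\mathbb R^k$. Let $b_i$ be a unit vector in block $i$. Define
$$\mathcal B=\Big\{z:\sum_i\|z_i\|\le1\Big\},\qquad \mathcal K_0=[2/S,3]\times\mathcal B,\qquad a_i=\Big(\frac{i}{32S^2},\,b_i\Big),$$
$$\mathcal K=\operatorname{conv}(\mathcal K_0\cup\{a_1,\dots,a_{4S}\}),\qquad f(t,z)=t+\tfrac12\|z\|^2 .$$

The known ball has center $(5/2,0)$ and radius $(4S)^{-1/2}$, and it lies in $\mathcal K_0$. Since $\mathcal K\subset[0,3]\times\mathcal B$, the diameter is at most $4$. By Gaussian concentration, the width is at most $w_0=2+\sqrt k+\sqrt{2\log(4S)}$.

The LMO returns a point of $\mathcal K_0$, chosen by a fixed rule, whenever one is optimal. Otherwise it returns the optimal $a_i$ of least index.

For any set $\mathcal I$ of $S$ indices, put $\bar b=\frac1S\sum_{i\in\mathcal I}b_i$. Then
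$$f(t,z)\ge t+\langle\bar b,z\rangle-\frac1{2S}.$$
The right side is affine, and it is at least $1/(2S)$ on $\mathcal K_0$ and at each $a_i$ with $i\in\mathcal I$. The average of all the $a_i$ has value at most $1/(4S)$. So an algorithm that has seen at most $S$ of the $a_i$ has error at least $1/(4S)$.

Now replace $\mathcal K$ by $\nu\mathcal K$ and $f$ by $L\nu^2f(\cdot/\nu)$, where $\nu=\min\{D/4,w/w_0\}$. The assumptions hold, and the error becomes at least
$$L\nu^2/(4S).\tag{18}$$

**Second term.** Take $S=MT$ and $k=1$. The algorithm sees at most $S$ of the $a_i$, and $w_0=O(\sqrt\lambda)$. Since $w\ge D$, the bound (18) is $\Omega(LD^2/(\lambda MT))$.

**First term.** Take $S=T$, $\chi=1/(256T)$ and $k=\lceil2\chi^{-2}\log(16MT^2)\rceil$. Choose the $b_i$ independently and uniformly.

Suppose that a query $(y_0,y)$ satisfies
$$|\langle y,b_j\rangle|\le\chi\|y_j\|\quad\text{for all }j\ge i.\tag{19}$$
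We claim that the answer is not $a_j$ for any $j>i$. Let $Y=\max_j\|y_j\|$. The minimum of the query over $\mathcal K_0$ is at most $2y_0/T-Y$. If $a_j$ is strictly better, then
$$(1-\chi)Y<\Big(\frac2T-\frac j{32T^2}\Big)y_0,$$
so $y_0>0$ and $Y<4y_0/T$. But then
$$\langle(y_0,y),a_j-a_i\rangle\ge\frac{y_0}{32T^2}-2\chi Y\ge0,$$
and the oracle prefers $a_i$ to $a_j$. This proves the claim.

Run the algorithm with round $i$ answered by the oracle for $\operatorname{conv}(\mathcal K_0\cup\{a_1,\dots,a_i\})$. The queries of round $i$ are then independent of all $b_j$ with $j\ge i$. By concentration on the sphere, some query violates (19) with probability at most $8MT^2e^{-k\chi^2/2}\le1/2$.

If no query violates (19), this run coincides with the true one, and the algorithm sees at most $T$ of the $a_i$. Here $w_0=O(T\sqrt\lambda)$, so (18) gives expected error
$$\Omega\big(\min\{LD^2/T,\ Lw^2/(\lambda T^3)\}\big).$$
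By averaging, the same bound holds for some fixed choice of the $b_i$.

**Third term.** Take $\mathcal K=[-D/2,D/2]$ and $f(x)=\pm\sigma x/(2\sqrt{MT})$, with a uniformly random sign and $\mathcal N(0,\sigma^2)$ gradient noise. The two transcript distributions have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. With probability at least $1/4$, the output therefore satisfies $f(\hat x)\ge0$. The expected error is at least $\sigma D/(16\sqrt{MT})$. ∎
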